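# Does a Bandit Need a Prior to Keep Its Anchor? Controlled Departure at Every Fixed Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guarantee that averages over a prior may say little about the instance a policy meets. Gulati, Wang, and Au showed that e-process-authorized Thompson sampling (e-ATS) leaves optimistic Thompson sampling (OTS) with probability at most $\alpha$ when the $K$ arm means are drawn uniformly. We remove the prior and keep the algorithm. At every fixed mean vector, the probability of ever departing is at most $14\alpha$, and it is at most $0.3\alpha$ once $K/\alpha$ exceeds an absolute constant. We identify the sharp limiting constant for authorization. These bounds hold although the evidence has unbounded stopped expectation at every mean in $(0,1)$. They also make authorization restartable. The restarted policy has dynamic regret $O(\sqrt{K(\Upsilon+1)T\log(KT/\alpha)})$ under $\Upsilon$ downward changes, while one upward change can force linear regret on any policy with controlled departure.

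## 1 Is controlled departure only an average guarantee?

In e-ATS [1], a bandit follows OTS [2] until a change-point Bayes factor crosses a threshold. Theorem 1 of [1] controls departure by applying Ville's inequality under a uniform prior on the means. Its authors caution that the bound does not cover individual mean vectors. They list fixed-mean validity, restarts, and non-stationary regret as open directions.

The first limitation is typical of Bayes factors. With a composite null, optional stopping generally gives only prior-averaged error control, group-invariant models being the standard exception [3]. Existing fixed-mean guarantees therefore alter the evidence. Ramdas et al. [4] put the maximized likelihood in the denominator, which loses a factor of order at least $\sqrt n$ after $n$ rewards. The generalized likelihood-ratio (GLR) rule of Besson et al. [5] and the Bayesian detector of Alami et al. [6] use penalties that depend on the sample size. Recent e-detectors [7] and conformal martingales [8] attain first-order optimal delay in much larger models, using other statistics.

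Our contribution is a maximal inequality for the original Bayes factor at every fixed mean. It shows that removing the prior costs a bounded factor, uniformly in the mean, the time, and the level. At small levels it costs nothing, and the original threshold can even be lowered.

**Setup.** We have $K\ge2$ arms and a level $\alpha\in(0,1)$. The $n$th pull of arm $k$ returns $X_{k,n}$. For a fixed vector $\mathbf p\in[0,1]^K$, the law $\mathbb P_{\mathbf p}$ makes these rewards independent, with $X_{k,n}\sim\mathrm{Bernoulli}(p_k)$. For a single arm we drop $k$, write $\mathbb P_p$, and put $S_n=X_1+\dots+X_n$.

## 2 From rewards to authorization

We recall the parts of e-ATS that determine whether it can depart.

**What evidence does an arm keep?** Under the uniform prior, a binary word of length $n$ with $s$ ones has probability
$$
\mathsf m(X_{1:n})=\mathrm B(s+1,n-s+1)=\frac1{(n+1)\binom ns}.
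$$
Let $s_1=2$, $s_{j+1}=\lceil1.25s_j\rceil$, $\ell_j=s_j-1$, and $\pi_j=1/[j(j+1)]$. Candidate $j$ proposes a change after $\ell_j$ rewards. Its evidence is $L_n^{(j)}=1$ for $n\le\ell_j$. The later values and the total evidence are
$$
L_n^{(j)}=\frac{\mathsf m(X_{1:\ell_j})\,\mathsf m(X_{\ell_j+1:n})}{\mathsf m(X_{1:n})},
\qquad
E_n=\sum_{j\ge1}\pi_jL_n^{(j)}.
$$
Let $Q_j$ be the law with independent uniform means before and after the split, and let $Q=\sum_j\pi_jQ_j$. Then $E_n=Q(X_{1:n})/\mathsf m(X_{1:n})$.

**How does it affect the policy?** OTS keeps a Beta posterior for each arm, starting from $\mathrm{Beta}(1,1)$. An arm's score is the larger of its posterior mean and an independent posterior draw, and the highest score wins. In e-ATS, an arm is authorized once its evidence reaches a threshold $b>1$. The choice in [1] is $b=K/\alpha$. Until some arm is authorized, e-ATS computes the OTS scores.

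We run both policies indefinitely on the same reward sequences and random draws. Let $\tau_{\rm auth}$ be the first round that begins with an authorized arm, and $\tau_{\rm dep}$ the first round in which the actions differ. Induction on rounds gives $\tau_{\rm dep}\ge\tau_{\rm auth}$, as in [1]. We use nothing about the behavior of e-ATS after authorization.

## 3 When the anchor holds at fixed means

Define the worst-case crossing probability of one arm,
$$
\rho(b)=\sup_{p\in[0,1]}\mathbb P_p(E_n\ge b\text{ for some }n).
$$
To describe its limit, take independent standard exponential variables $\xi_1,\xi_2,\ldots$, with running averages $\bar\xi_k$ and supremum $\Xi=\sup_k\bar\xi_k$. Put
$$
a_i=\sum_{j:\,\ell_j\ge i}\frac{\pi_j}{\ell_j(\ell_j+1)},\qquad
\varphi(\lambda)=\lambda\sum_{i\ge1}\mathbb P(a_i\Xi\ge\lambda),\qquad
c_\star=\sup_{\lambda>0}\varphi(\lambda).
$$

**Theorem 1 (Controlled departure at every fixed mean).** Let e-ATS use threshold $b>1$.

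(a) For every $\mathbf p\in[0,1]^K$,
$$
\mathbb P_{\mathbf p}(\tau_{\rm dep}<\infty)\le\mathbb P_{\mathbf p}(\tau_{\rm auth}<\infty)\le K\rho(b)\le\frac{14K}{b}.
$$

(b) The worst case is $\sup_{\mathbf p}\mathbb P_{\mathbf p}(\tau_{\rm auth}<\infty)=1-(1-\rho(b))^K$, and
$$
\lim_{b\to\infty}b\rho(b)=c_\star,\qquad 0.288<c_\star<0.298.
$$
In particular, there is an absolute constant $b_0$ such that, whenever $b=K/\alpha\ge b_0$,
$$
\sup_{\mathbf p\in[0,1]^K}\mathbb P_{\mathbf p}(\tau_{\rm dep}<\infty)\le0.3\,\alpha .
$$

(c) If the mean vector is drawn from any fixed law on $[0,1]^K$, then $\mathbb P(\tau_{\rm auth}<\infty)=o(1/b)$ as $b\to\infty$.

Thus $b=14K/\alpha$ always gives level $\alpha$ at every fixed mean vector, and $b=0.3K/\alpha$ suffices when $K/\alpha$ is large. Part (c) improves the bound of [1] from $\alpha$ to $o(\alpha)$ under its own prior.

**What replaces the martingale argument?** We read the rewards backward. Given the later totals, the number of successes before a split is hypergeometric, whatever the mean. For each possible value of this number, we record the last time at which it would have caused a crossing. Only a few values can have an early last crossing, and this bounds the total probability. We then sum over candidates.

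Related reverse-time and hypergeometric arguments appear in [9, 10], and the summation is the truncation argument of Stein and Weiss [11]. Appendix A proves (a), and Appendix B proves (b) and (c). The constant $c_\star$ is nearly attained by an arm with mean about $0.29/b$ whose first reward is a one.

Dividing $E_n$ by a constant and applying Ville's inequality cannot give the theorem.

**Proposition 2 (The evidence is not a fixed-mean e-process).** For every $p\in(0,1)$, the supremum of $\mathbb E_pE_\tau$ over bounded stopping times $\tau$ is infinite.

**Could another valid rule authorize much sooner?** Fix a per-arm level $\delta\in(0,1)$, and let $\tau_E$ be the first $n$ with $E_n\ge14/\delta$. Write $\widehat P$ for the maximized Bernoulli likelihood of a word. The GLR statistic of candidate $j$ is
$$
I_{j,n}=\log\frac{\widehat P(X_{1:\ell_j})\,\widehat P(X_{\ell_j+1:n})}{\widehat P(X_{1:n})},\qquad \ell_j<n.
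$$
The certified GLR, which is the fixed-mean comparator in [1], authorizes when some $I_{j,n}$ reaches the threshold of [5, Lemma 2].

**Proposition 3 (Comparison with fixed-mean rules).**

(a) If the certified GLR at level $\delta$ authorizes at pull $n$, then $E_n\ge17(1+\log n)^2/\delta$. So it never precedes $\tau_E$, on any reward sequence.

(b) The e-process $\widetilde E_n=Q(X_{1:n})/\widehat P(X_{1:n})$, built as in [4], satisfies $E_n\ge\sqrt{n/2}\,\widetilde E_n$.

(c) Every possibly randomized stopping rule $\tau'$ with $\sup_p\mathbb P_p(\tau'<\infty)\le\delta'$ satisfies $Q(\tau'<\tau_E)\le14\delta'/\delta$.

Part (c) says that, under the change model $Q$, no fixed-mean rule gains more than a constant factor in the level. Appendix C proves both propositions.

## 4 Restarts and regret

Fixed-mean validity can be reused after a change, whatever the new means are. Consider the *restarted policy*. It runs OTS until some arm's evidence reaches $b=14K/\alpha$. It then resets all posteriors and evidence, and the next round begins a new *epoch*.

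Let arm $k$ have a deterministic Bernoulli mean $\mu_{k,t}$ at round $t$, with rewards independent across rounds. Write $A_t$ for the selected arm and $\Upsilon$ for the number of rounds up to $T$ at which the mean vector changes. Define
$$
\mu_t^\star=\max_k\mu_{k,t},\qquad
\nu_t=\max_k\min_{u\le t}\mu_{k,u},\qquad
R_T=\mathbb E\sum_{t=1}^T(\mu^\star_t-\mu_{A_t,t}).
$$

**Theorem 4 (Restartable authorization).** Let $\alpha\le1/2$. Given the past at the start of any epoch, the probability that the epoch ends before the next change is at most $\alpha$. For an absolute constant $C$ and every $T$,
$$
R_T\le C\sqrt{K(\Upsilon+1)\,T\log(KT/\alpha)}+\sum_{t=1}^T(\mu_t^\star-\nu_t).
$$
The last sum is zero when no arm's mean increases.

The policy needs neither $T$ nor $\Upsilon$, and the changes may have any size and spacing. Seznec et al. [12] obtained this order of regret for non-increasing means with an adaptive-window index. Here it is attained by a policy that, under stationarity, reproduces OTS forever with probability at least $1-\alpha$. Komiyama et al. [13] also restart Thompson sampling without forced exploration, under the assumption that the arms change together.

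**Can the last term be removed?** It cannot, because the anchor rarely revisits a poor arm. The next result adapts the argument of Garivier and Moulines [14].

**Proposition 5 (An increase can stay hidden).** Let $K=2$ and $\alpha<1$. Suppose a policy departs from OTS with probability at most $\alpha$ at the means $(1/2,0)$. There is $c_\alpha>0$ such that, for infinitely many $T$, some environment with one change gives $R_T\ge c_\alpha T$.

Appendix D proves both results.

## 5 What is established, and what remains

Controlled departure does not require the prior. The unmodified e-ATS satisfies it at every fixed mean vector, with constant at most $14$ in general and at most $0.3$ for large $K/\alpha$. The same inequality supports restarts and a dynamic regret bound.

We have not proved constant one for every $K/\alpha$, and our argument gives no practically useful value of $b_0$. At moderate levels, the threshold we certify is $14K/\alpha$. We report no experiments.

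## Appendix A. Proof of the uniform bound

We treat one candidate first and then add the candidates. Let $H_n$ be the $n$th harmonic number, let $L_j^*=\sup_nL_n^{(j)}$, and put
$$
w(\ell)=\min\Big\{1+\frac{\ell}{\ell+1}\Big(H_{\ell+1}-\frac12\Big),\ \ 3+\log\big(1+2\log(\ell+1)\big)\Big\}.
$$

**Lemma 6 (One candidate).** For all $j$, $p$, and $x>0$, we have $\mathbb P_p(L_j^*>x)\le w(\ell_j)/x$.

**How does the mean disappear?** Since $w\ge1$, we may assume $x>1$. Write $\ell=\ell_j$. For $m\ge1$, let $\mathcal G_m=\sigma(S_{\ell+m},S_{\ell+m+1},\ldots)$. For $s\in\{0,\ldots,\ell\}$, exchangeability gives
$$
h_m(s):=\frac{\binom\ell s\binom m{S_{\ell+m}-s}}{\binom{\ell+m}{S_{\ell+m}}}=\mathbb P_p(S_\ell=s\mid\mathcal G_m).
$$
The formula for $\mathsf m$ shows that
$$
L^{(j)}_{\ell+m}=\frac{c_m}{h_m(S_\ell)},\qquad
c_m=\frac{\ell+m+1}{(\ell+1)(m+1)}=\frac1{\ell+1}+\frac{\ell}{\ell+1}\cdot\frac1{m+1}.
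$$

Fix $M\ge1$. Let $\sigma_s$ be the largest $m\in\{1,\ldots,M\}$ with $h_m(s)\le c_m/x$, or zero if there is none. The candidate reaches $x$ by pull $\ell+M$ exactly when $\sigma_{S_\ell}\ge1$. For $m\ge1$, the event $\{\sigma_s=m\}$ belongs to $\mathcal G_m$. Therefore
$$
\mathbb P_p(\sigma_{S_\ell}\ge1)
=\sum_{s=0}^\ell\sum_{m=1}^M\mathbb E_p\big[h_m(s)\mathbf 1\{\sigma_s=m\}\big]
\le\frac1x\,\mathbb E_p\sum_{s\in D}c_{\sigma_s},
\tag{1}
$$
where $D=\{s:\sigma_s\ge1,\ h_{\sigma_s}(s)>0\}$.

We bound the last sum on every path. Suppose $D$ is nonempty, and order it by increasing $\sigma_s$. Let $D_k$ contain its first $k$ elements, and let $y_k$ be the value of $\sigma_s+1$ at the $k$th. Since $|D|\le\ell+1$,
$$
\sum_{s\in D}c_{\sigma_s}\le1+\frac\ell{\ell+1}\sum_{k=1}^{|D|}\frac1{y_k}.
\tag{2}
$$

**Why are few last crossings early?** We have $h_m(s)>0$ exactly when $0\le S_{\ell+m}-s\le m$, and this condition persists as $m$ increases. So $D_k$ lies in the support of $h_{y_k-1}$, which has at most $y_k$ points. Hence
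$$
y_k\ge\max\{k,y_1\},\qquad y_1\ge2.
\tag{3}
$$
This gives $\sum_k1/y_k\le H_{\ell+1}-1/2$, and with it the first bound in $w(\ell)$.

For the second bound, note that $h_m$ is determined by a uniform choice of $m$ positions among $\ell+m$. Each positive value of $h_m$ is thus at least $\binom{\ell+m}{m}^{-1}$. Applied to the first element of $D$, this gives
$$
x\le c_{y_1-1}\binom{\ell+y_1-1}{y_1-1}=\frac1{\ell+1}\binom{\ell+y_1}{y_1}\le(\ell+1)^{y_1-1}.
$$
Now suppose $y_k\le M$, and put $m=y_k$. Every $s\in D_k$ has $\sigma_s<m$, so
$$
h_m(s)>c_m/x\ge(\ell+1)^{-y_1}.
\tag{4}
$$

For $1\le r\le m-1$,
$$
\log\frac{\binom mr^2}{\binom m{r-1}\binom m{r+1}}
=\log\Big(1+\frac1r\Big)+\log\Big(1+\frac1{m-r}\Big)
\ge\frac1{r+\frac12}+\frac1{m-r+\frac12}\ge\frac4{m+1}.
$$
Since $\binom\ell s$ is log-concave, $\log h_m(s)+2s^2/(m+1)$ is concave on the support of $h_m$. The extreme elements of $D_k$ are at some distance $d\ge k-1$. Evaluate $h_m$ at an integer nearest their midpoint. Concavity, (4), and $h_m\le1$ give
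$$
0\ge-y_1\log(\ell+1)+\frac{2\lfloor d/2\rfloor\lceil d/2\rceil}{m+1}
\ge-y_1\log(\ell+1)+\frac{k(k-2)}{2(y_k+1)}.
$$
With $\gamma=2y_1\log(\ell+1)$, it follows that $y_k\ge(k-1)(k-2)/\gamma$ whenever $k\ge\gamma+2$ and $y_k\le M$.

Let $k_0=\lceil\gamma\rceil+1$, so that $y_1\le k_0\le\gamma+2$. Use (3) for $k\le k_0$ and the preceding estimate for $k>k_0$. Counting the indices with $y_k=M+1$ separately, we obtain
$$
\sum_k\frac1{y_k}\le1+\log\frac{k_0}{y_1}+\frac{\gamma}{k_0-1}+\frac{\ell+1}{M+1}
\le2+\log\big(1+2\log(\ell+1)\big)+\frac{\ell+1}{M+1}.
$$
Substituting in (1) and (2) and letting $M\to\infty$ proves Lemma 6. ∎

**How are the candidates added?** Fix $J\ge0$ and $y>0$. Put $u=5y/6$ and $t_j=\pi_jy/6$. If $\sum_{j>J}\pi_jL_j^*\ge y$, then
$$
\sum_{j>J}\min\{(\pi_jL_j^*-t_j)_+,\,u\}\ge u .
$$
By Lemma 6, the $j$th term has expectation at most
$$
\int_{t_j}^{t_j+u}\frac{\pi_jw(\ell_j)}{z}\,dz=\pi_j\,w(\ell_j)\log\big(1+5j(j+1)\big)=:d_j.
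$$
Markov's inequality now gives
$$
\mathbb P_p\Big(\sum_{j>J}\pi_jL_j^*\ge y\Big)\le\frac{\eta_J}{y},\qquad \eta_J=\frac65\sum_{j>J}d_j.
\tag{5}
$$

The first bound in $w$ yields the following estimates, whose sum is $6$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\ell_j$ | 1 | 2 | 3 | 4 | 6 | 8 | 11 | 14 | 18 |
| $d_j\le$ | 1.80 | 1.09 | 0.75 | 0.57 | 0.47 | 0.40 | 0.35 | 0.30 | 0.27 |

The recursion gives $s_{j+1}+3\le1.25(s_j+3)$, so $s_j\le4\cdot1.25^j$. For $j\ge10$ we then have $1+2\log s_j\le j$, and hence $w(\ell_j)\le3+\log j$. In this range we also have $1+5j(j+1)\le5.51j^2$. Since $\pi_j=\int_j^{j+1}z^{-2}dz$,
$$
\sum_{j\ge10}d_j\le\int_{10}^\infty\frac{(3+\log z)\log(5.51z^2)}{z^2}\,dz
\le\frac1{10}\int_0^\infty(5.31+v)(6.32+2v)e^{-v}dv<5.46.
$$
Thus $\eta_0<14$ and $\eta_J\to0$. Taking $J=0$ in (5) gives $\rho(b)\le14/b$.

Whatever the order of pulls, authorization requires a crossing along one of the $K$ reward sequences. A union bound proves Theorem 1(a). ∎

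## Appendix B. Proof of the sharp limit

**How large is the constant?** The first six terms of $a_1$ sum to $0.2883\ldots$, and the rest sum to at most $1/(7\cdot132)$. So $0.288<a_1<0.2895$ and $a_2=a_1-1/4<0.04$. Also,
$$
\sum_{i\ge2}a_i=\sum_{j\ge2}\frac{\pi_j(\ell_j-1)}{\ell_j(\ell_j+1)}\le\frac1{12}.
$$
The strong law gives $\Xi\ge1$ almost surely, so $c_\star\ge\varphi(a_1)\ge a_1>0.288$.

The averages $\bar\xi_k$ form a reverse martingale, so Doob's inequality gives $\mathbb P(\Xi\ge y)\le1/y$. Applied to $(\bar\xi_k-y+1)_+$ for $y\ge1$, it gives $\mathbb P(\Xi\ge y)\le e^{1-y}$. For $\lambda\le0.2$, the first bound gives $\varphi(\lambda)\le0.2+1/12<0.288$. For $\lambda>0.2$, we have $\lambda/a_i>5$ for all $i\ge2$, so $\varphi(\lambda)\le a_1+5e^{-4}/12<0.298$.

**Which prefixes can cause a crossing?** Fix $J\ge1$ and put $\ell=\ell_J$, $F_n=\sum_{j\le J}\pi_jL_n^{(j)}$, and $F^*=\sup_nF_n$. In this appendix, constants $C$ depend only on $J$. Constant reward sequences have $E_n\le1$, so by symmetry we may take $0<p\le1/2$.

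Let $r_m$ and $f_m$ count successes and failures in $X_{\ell+1:\ell+m}$, for $m\ge0$. Let $\Gamma_k$ be the least $m$ with $r_m=k$. We realize the increments of $\Gamma_k$ as $\lceil\xi_i/(-\log(1-p))\rceil$. Define
$$
V_m=\frac{m+1}{r_m+1},\qquad V=\sup_mV_m=\sup_k\frac{\Gamma_k}k,\qquad W=\sup_m\frac{m+1}{f_m+1}.
$$
Then $pV\le\Xi+p$. By the same construction for failures, $W$ is stochastically at most $2\Xi+1$. Hence each moment of $pV$ and of $W$ is bounded uniformly in $p$. The pair $(V,W)$ is independent of $X_{1:\ell}$.

Write $(y)_q=y(y+1)\cdots(y+q-1)$ and $s=S_\ell$. For $j\le J$, put $q=S_{\ell_j}$. Let $m',r',f'$ be the length, successes, and failures of $X_{\ell_j+1:\ell+m}$. Then
$$
L^{(j)}_{\ell+m}=\mathrm B(q+1,\ell_j-q+1)\,\frac{(m'+2)_{\ell_j}}{(r'+1)_q\,(f'+1)_{\ell_j-q}},
\tag{6}
$$
where $m\le m'\le m+\ell$, $r'=r_m+s-q$, and $f'\ge f_m$. It follows that $F_{\ell+m}\le CV_m^sW^\ell$. Also $F_n\le C$ for $n<\ell$, so $F^*\le CV^sW^\ell$. We have $\mathbb P_p(S_\ell=s)\le Cp^s$, and Markov's inequality for the second moment gives
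$$
b\,\mathbb P_p(S_\ell=s,\ F^*\ge b)\le C\min\{bp^s,(bp^s)^{-1}\}.
\tag{7}
$$

**Why is $c_\star$ an upper bound?** Take any sequence $b\to\infty$ and any means $p=p(b)$. Pass to a subsequence along which $bp^s$ converges in $[0,\infty]$ for each $s\le\ell$. By (7), only a value of $s$ with $bp^s\to\lambda\in(0,\infty)$ can contribute. If there is such a value, then $s\ge1$, $p\to0$, and the value is unique.

Fix a prefix $\mathbf x\in\{0,1\}^\ell$ with $s$ ones. Let $\kappa(\mathbf x)$ be the sum of $\pi_j\mathrm B(s+1,\ell_j-s+1)$ over those $j\le J$ whose first segment contains all the ones. For each $\varepsilon>0$, there is $R=R(J,\varepsilon)$ such that
$$
V_m\ge R\quad\Longrightarrow\quad F_{\ell+m}\le(\kappa(\mathbf x)+\varepsilon)\frac{(m+1)^s}{(r_m+1)_s}.
\tag{8}
$$
Indeed, $V_m\ge R$ forces $m+1\ge R$ and $f_m+1\ge(1-1/R)(m+1)$. So the factor $(m'+2)_{\ell_j}/(f'+1)_{\ell_j-q}$ in (6) is at most $(1+C/R)(m+1)^q$ for $R\ge2$. Candidates with $q=s$ have $r'=r_m$ and supply $\kappa(\mathbf x)$. The others total at most $CV_m^s/R$, and $V_m^s\le s!\,(m+1)^s/(r_m+1)_s$. This proves (8).

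At all remaining times $F_n\le CR^sW^\ell$, and this bound reaches $b$ with probability $o(1)$. Since $m+1\le\Gamma_{r_m+1}$,
$$
\mathbb P_p(F^*\ge b\mid X_{1:\ell}=\mathbf x)\le\mathbb P_p\Big((\kappa(\mathbf x)+\varepsilon)\sup_k\frac{(\Gamma_k)_s}{(k)_s}\ge b\Big)+o(1).
\tag{9}
$$

Suppose first that $s=1$. If the one is at position $i$, then $\kappa(\mathbf x)=a_i^{(J)}$, the sum defining $a_i$ restricted to $j\le J$. Multiply (9) by $b\,\mathbb P_p(\mathbf x)$, which tends to $\lambda$, and use $pV\le\Xi+p$. Summing over $i\le\ell$ and then letting $\varepsilon\to0$ bounds the limit superior by $\varphi(\lambda)\le c_\star$.

Now suppose that $s\ge2$. Given $\Gamma_{k+1}=g$ and all later success times, $\Gamma_k=i$ with probability $\binom{i-1}{k-1}/\binom{g-1}k$ for $k\le i<g$. The conditional mean of $(\Gamma_k)_s/(k)_s$ is therefore
$$
\binom{g-1}k^{-1}\sum_{i=k}^{g-1}\binom{i+s-1}{k+s-1}=\binom{g-1}k^{-1}\binom{g+s-1}{k+s}=\frac{(g)_s}{(k+1)_s}.
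$$
So these ratios form a reverse martingale, with mean $\mathbb E(\Gamma_1)_s/s!=p^{-s}$. Doob's inequality and (9) bound $b\,\mathbb P_p(X_{1:\ell}=\mathbf x,\,F^*\ge b)$ by $\kappa(\mathbf x)+\varepsilon+o(1)$. The sum over prefixes with $s$ ones is
$$
\sum_{\mathbf x}\kappa(\mathbf x)=\sum_{j\le J:\ \ell_j\ge s}\frac{\pi_j}{\ell_j+1}\le\frac16<c_\star .
$$

We have shown that $\limsup_b b\sup_p\mathbb P_p(F^*\ge b)\le c_\star$ for every $J$. Split the threshold into $(1-\varepsilon)b$ for $F^*$ and $\varepsilon b$ for the other candidates. Then (5) gives
$$
\limsup_{b\to\infty}b\rho(b)\le\frac{c_\star}{1-\varepsilon}+\frac{\eta_J}\varepsilon .
$$
Letting $J\to\infty$ and then $\varepsilon\to0$ proves the upper bound.

**Why is it attained?** Take $p=\lambda/b$ and a prefix with a single one at position $i$. For fixed $k$, we have $p\Gamma_k\to k\bar\xi_k$. Evaluating (6) at $m=\Gamma_k-1$ gives $\liminf pF_{\ell+m}\ge a_i^{(J)}\bar\xi_k$ almost surely. By Fatou's lemma,
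$$
\liminf_{b\to\infty}b\rho(b)\ge\lambda\sum_{i\le\ell_J}\mathbb P\big(a_i^{(J)}\Xi>\lambda\big).
$$
As $J\to\infty$, the right side increases to $\lambda\sum_i\mathbb P(a_i\Xi>\lambda)$. This is at least $(\lambda/\lambda')\varphi(\lambda')$ for every $\lambda'>\lambda$. Letting $\lambda\uparrow\lambda'$ and taking the supremum over $\lambda'$ proves $b\rho(b)\to c_\star$.

**Does the bandit see every crossing?** Suppose all $p_k<1$. Under OTS, each posterior mean almost surely freezes or converges to $p_k$. So all posterior means stay below some random $y<1$. Put $y'=(1+y)/2$. By Markov's inequality, each score is at most $y'$ with conditional probability at least $1-y/y'$.

An arm whose posterior has frozen draws above $y'$ with a fixed positive probability. Its conditional selection probability is then bounded away from zero, contradicting the conditional Borel–Cantelli lemma. Thus OTS pulls every arm infinitely often, and authorization occurs exactly when one of the $K$ independent reward sequences crosses. An arm with mean one never crosses, so excluding that mean does not change the supremum. This completes Theorem 1(b).

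**What happens under a fixed prior?** For fixed $p$, (7) gives $b\,\mathbb P_p(F^*\ge b/2)\to0$. By (5), the limit superior of $b\,\mathbb P_p(E_n\ge b\text{ for some }n)$ is at most $2\eta_J$ for every $J$, and so it is zero. This quantity never exceeds $14$. Dominated convergence and a union bound over the arms prove Theorem 1(c). ∎

## Appendix C. Stopped expectations and competing rules

**Why is the stopped expectation unbounded?** Put $\ell=\ell_j$. Let $\tau$ be the first $n\in[\ell,2\ell]$ with $|S_n-pn|\le1$, or $2\ell$ if there is none. A change of measure gives
$$
\mathbb E_pL_\tau^{(j)}=\mathbb E_{Q_j}\Big[(\tau+1)\binom{\tau}{S_\tau}p^{S_\tau}(1-p)^{\tau-S_\tau}\Big].
$$
On the event $\{S_\ell<p\ell,\ S_{2\ell}>2p\ell\}$, such an $n$ exists. Stirling's formula then bounds the integrand below by $c_p\sqrt\ell$ for large $\ell$, with $c_p>0$. As $j\to\infty$, the $Q_j$-probability of this event tends to the area of
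$$
\{(\theta_0,\theta_1)\in[0,1]^2:\theta_0<p<(\theta_0+\theta_1)/2\},
$$
which is positive. Since $E_\tau\ge\pi_jL^{(j)}_\tau$ and $\pi_j\sqrt{\ell_j}\to\infty$, Proposition 2 follows. ∎

**How do the other rules compare?** A word of length $n\ge1$ with $s$ ones satisfies $(2n)^{-1/2}\le\binom ns\widehat P\le1$; see [15, Lemma 17.5.1] for the lower bound. Hence
$$
\frac{\widehat P}{n+1}\le\mathsf m\le\frac{\sqrt{2n}\,\widehat P}{n+1}.
$$
The upper bound proves Proposition 3(b). For $n>\ell_j$, both bounds together give
$$
L_n^{(j)}\ge e^{I_{j,n}}\frac{4(n+1)}{(n+2)^2\sqrt{2n}}\ge e^{I_{j,n}}n^{-3/2}.
\tag{10}
$$

The certified GLR threshold is $2\mathcal T\big(\tfrac12\log(3n^{3/2}/\delta)\big)+6\log(1+\log n)$. In [5],
$$
\mathcal T(x)=2\tilde h\Big(\frac{h^{-1}(1+x)+\log(2\zeta(2))}2\Big),
$$
where the two auxiliary functions satisfy $h^{-1}(y)\ge y$ and $\tilde h(y)\ge y$. So $\mathcal T(x)\ge x+1$. By (10), a candidate that reaches this threshold has $L_n^{(j)}\ge3e^2(1+\log n)^6/\delta$.

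From $2\cdot1.25^{j-1}\le s_j\le n$ we get $j+1\le4.5\log n$. Since $(1+y)^4\ge16y^2$ for $y\ge0$,
$$
E_n\ge\pi_jL_n^{(j)}\ge\frac{48e^2}{4.5^2}\cdot\frac{(1+\log n)^2}\delta\ge\frac{17(1+\log n)^2}\delta .
$$
This proves (a).

For (c), let $\mathbb M=\int_0^1\mathbb P_p\,dp$. The likelihood ratio of $Q$ to $\mathbb M$ after $n$ rewards is $E_n$, so
$$
Q(\tau'<\tau_E)=\sum_n\mathbb E_{\mathbb M}\big[E_n\mathbf 1\{\tau'=n<\tau_E\}\big]\le\frac{14}\delta\,\mathbb M(\tau'<\infty)\le\frac{14\delta'}\delta .
$$
This completes Proposition 3. ∎

## Appendix D. Proofs for restarts and regret

In this appendix, $C$ denotes absolute constants, $b=14K/\alpha$, and $\Lambda=\log(bT^4)$.

**How many epochs are there?** Condition on the past at the start of an epoch. Until the next change, its rewards can be read from independent Bernoulli sequences with the current means. By Theorem 1(a), a crossing occurs in that period with probability at most $\alpha$. This proves the first claim of Theorem 4.

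Let $N$ count the epochs begun by round $T$. Each epoch except the last either contains a change or ends with such a crossing. Thus $\mathbb EN\le1+\Upsilon+\alpha\,\mathbb EN$, and so $\mathbb EN\le2(\Upsilon+1)$.

Let $U_t$ be the winning score, $\tilde\mu_t$ the selected arm's posterior mean, and $Y_t$ its reward. As in analyses of optimistic restart rules [16], we pass through the score:
$$
\mathbb E\sum_t(\nu_t-\mu_{A_t,t})=\mathbb E\sum_t(\nu_t-U_t)+\mathbb E\sum_t(U_t-\tilde\mu_t)+\mathbb E\sum_t(\tilde\mu_t-Y_t).
\tag{11}
$$

**Why are the posterior means accurate before a crossing?** Consider an arm pulled $n+1$ times in an epoch by round $T$. Let $\hat p_i$ be the mean of its first $i$ rewards in that epoch. Its evidence is below $b$ for all $i\le n$. For $\ell_j<i\le n$, Pinsker's inequality, (10), and $j(j+1)\le T^2$ give
$$
2\ell_j(\hat p_{\ell_j}-\hat p_i)^2\le I_{j,i}\le\Lambda.
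$$
Every interval $[i/2,i]$ contains some $\ell_j$, because $\ell_1=1$ and $\ell_{j+1}\le2\ell_j$. Hence $|\hat p_i-\hat p_n|\le2\sqrt{\Lambda/i}$ for $1\le i\le n$.

The posterior mean after $i$ rewards is within $1/i$ of $\hat p_i$, and the first $n$ rewards sum to $n\hat p_n$. So this arm and epoch contribute at most $C\sqrt{\Lambda(n+1)}$ to the last sum in (11). There are at most $KN$ such pairs, with $T$ pulls in total. By Cauchy–Schwarz, that sum is at most $C\sqrt{KNT\Lambda}$.

A $\mathrm{Beta}(u,v)$ variable is sub-Gaussian with variance proxy $1/[4(u+v+1)]$ [17]. A draw based on $i$ rewards therefore exceeds its mean by $\sqrt{\Lambda/(i+3)}$ with probability at most $e^{-2\Lambda}\le1/(KT^2)$. A union bound over the $KT$ draws and the same summation bound the middle term of (11) by $1+C\,\mathbb E\sqrt{KNT\Lambda}$.

**Why is the winning score rarely too low?** Fix $\varepsilon\in[1/T,1]$. Call round $t$ *low* if $U_t\le\nu_t-\varepsilon$, and charge it to the first arm attaining the maximum in $\nu_t$.

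Fix an arm $k$ and condition on the past at the start of an epoch. Let $X_1,X_2,\ldots$ be the arm's rewards in this epoch, and $\mu_1,\mu_2,\ldots$ its means at those pulls. For $\lambda>0$, put $z=1-e^{-\lambda}$ and
$$
M_n(\lambda)=\prod_{i\le n}\frac{e^{-\lambda X_i}}{1-\mu_iz}.
$$
In calendar time this is a nonnegative martingale. Optional stopping gives $\mathbb E[M_n(\lambda);\ \text{count }n\text{ is reached}]\le1$.

Consider a round $t$ at which $k$ is the arm to be charged and has $n$ rewards. Then $\mu_i\ge\nu_t$ for all $i\le n$. Put $y=\nu_t-\varepsilon$. We may assume $y>0$, since otherwise the round cannot be low.

Let $G$ be the posterior probability that arm $k$ draws above $y$. A low round requires its draw and all other scores to be at most $y$. If instead its draw exceeds $y$ while the other scores do not, arm $k$ is selected. The comparison of Agrawal and Goyal [18] follows:
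$$
\mathbb P(t\text{ is low}\mid\text{past})\le\frac{1-G}G\,\mathbb P(A_t=k\mid\text{past}).
\tag{12}
$$

We now bound these odds by a quantity that does not depend on $y$. Let $g(\theta)=\theta^{S_n}(1-\theta)^{n-S_n}$. By the mean value theorem, there is $\theta'\in[y,y+\varepsilon/2]$ with
$$
\frac{1-G}G\le\frac{\int_0^yg}{\int_y^{y+\varepsilon/2}g}=\frac2\varepsilon\int_0^y\frac{g(\theta)}{g(\theta')}\,d\theta .
$$
Substitute $\theta=\theta'e^{-\lambda}/(1-\theta'z)$. Since $\mu_i-\theta'\ge\varepsilon/2$ and $1-\theta'\ge\varepsilon/2$,
$$
\frac{g(\theta)}{g(\theta')}=\frac{e^{-\lambda S_n}}{(1-\theta'z)^n}\le M_n(\lambda)\Big(1-\frac{\varepsilon z}2\Big)^n,
\qquad
\Big|\frac{d\theta}{d\lambda}\Big|=\theta(1-\theta)\le\min\Big\{1,\frac{2e^{-\lambda}}\varepsilon\Big\}.
$$
Therefore
$$
\frac{1-G}G\le\Phi_n:=\frac2\varepsilon\int_0^\infty M_n(\lambda)\Big(1-\frac{\varepsilon z}2\Big)^n\min\Big\{1,\frac{2e^{-\lambda}}\varepsilon\Big\}d\lambda .
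$$

The arm is pulled at most once at each count $n$ in the epoch. By (12), the expected number of low rounds charged to it is at most
$$
\sum_{n=0}^{T-1}\mathbb E[\Phi_n;\ \text{count }n\text{ is reached}]
\le\frac2\varepsilon\int_0^\infty\min\Big\{T,\frac2{\varepsilon z}\Big\}\min\Big\{1,\frac{2e^{-\lambda}}\varepsilon\Big\}d\lambda
\le\frac{C\log(2T)}{\varepsilon^2}.
\tag{13}
$$
For the last step, split the integral at $1/T$ and $1$. The three pieces are at most $1$, $(4/\varepsilon)\log T$, and $(4/\varepsilon)(1+\log(2/\varepsilon))$.

Sum (13) over arms and epochs, and integrate over $\varepsilon$. For any $\varepsilon_0\ge1/T$, the first term of (11) is at most $\varepsilon_0T+CK\Lambda\,\mathbb EN/\varepsilon_0$. Choose $\varepsilon_0=\sqrt{K\Lambda\,\mathbb EN/T}$, and apply Jensen's inequality to the other two terms. Then (11) is at most $C\sqrt{KT\Lambda\,\mathbb EN}$. Since $\mathbb EN\le2(\Upsilon+1)$ and $\Lambda\le C\log(KT/\alpha)$, Theorem 4 follows. ∎

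**How can an increase stay hidden?** Run OTS at the means $(1/2,0)$. The proof of (13) applies to a single epoch that never ends. With $\varepsilon=1/4$, it bounds the expected number of rounds with $U_t\le1/4$ by $C\log(2T)$. After $n\ge2$ pulls, the score of arm 2 exceeds $1/4$ with probability $(3/4)^{n+1}$, which is at most $1/T$ once $n\ge4\log T$. So, for an absolute constant $C_0$, OTS pulls arm 2 at most $C_0\log(2T)$ times in expectation by round $T$.

Put $\eta=(1-\alpha)/(4C_0)$ and $T_i=\lceil(1+\eta)^i\rceil$. The expected number of pulls by round $T_i$ is at most $C_0\eta i+O(1)$. Hence infinitely many windows $(T_{i-1},T_i]$ contain at most $2C_0\eta=(1-\alpha)/2$ expected pulls of arm 2. The given policy departs from OTS with probability at most $\alpha$, so it avoids arm 2 throughout such a window with probability at least $(1-\alpha)/2$.

Now raise the mean of arm 2 to one at the start of the window. The probability of avoiding that arm throughout the window is unchanged, because no altered reward is observed on this event. Therefore
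$$
R_{T_i}\ge\frac{1-\alpha}4\,(T_i-T_{i-1}).
$$
Since $(T_i-T_{i-1})/T_i\to\eta/(1+\eta)$, this proves Proposition 5. ∎
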